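# A NOTE ON THE MODAL INTERVAL AT A POLE OF THE DENSITY

Claude

*Autonomous unpublished manuscript*

Suppose that a density is bounded outside every neighborhood of a point $M$, and that $M$ is estimated by an interval of length $2a_n$ holding as many observations as possible. The interval is widened, if necessary, until it holds two observations, and ties go to the observations of smallest range. This estimate is shown to be strongly consistent for *every* sequence $a_n\to0$ if and only if $\int_0^1 dh/P(|X_1-X_2|\le h)<\infty$. It is weakly consistent for every such sequence if and only if the density is not square integrable. Exact criteria are also given when ties are broken arbitrarily and when two is replaced by a larger number. The strong criteria rest on a zero-one law valid for all continuous distributions. When the pole is asymptotically a multiple of $|x-M|^{-\alpha}$, $0<\alpha<1$, we find the critical width, constant included, at which the set of all unwidened maximizing intervals passes from weak to strong consistency.

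*Keywords and phrases:* Mode, modal interval, unbounded density, minimal spacing, integral test, strong consistency.

**1. Introduction and review.** Call a closed interval *modal* for a sample if no interval of the same length contains more observations. Chernoff (1964) estimates the mode by the center of a modal interval of length $2a_n$, where $a_n\to0$. Wegman (1971) distinguishes three kinds of mode: a finite maximum of the density (Type I), a pole (Type II) and a largest atom (Type III). For the first two he obtains strong consistency, under a tail condition, when $a_n$ tends to zero more slowly than $(n^{-1}\log\log n)^{1/2}$. For the third he finds that any sequence will do. A pole is thus treated like a finite maximum, although it could as well be regarded as a weak atom. We ask which poles share the atom's indifference to the choice of $a_n$.

Later work has mostly concerned Type I. Romano (1988) proves strong consistency of kernel estimates when $na_n/\log n\to\infty$, for densities continuous near a well separated mode. Herrmann and Ziegler (2004) obtain rates without smoothness, and Arias-Castro, Qiao and Zheng (2022) adapt to the sharpness of the peak. Venter (1967) uses the shortest interval containing $k_n$ observations, with $k_n$ growing faster than $\log n$. Chacón (2020) gives a survey. For continuous distributions, the consistency theorems known to us all keep the window wide enough to hold a growing number of observations.

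At the other extreme is the closest pair of observations. If the density $f$ is square integrable, the Poisson limit theorem of Kanagawa, Mochizuki and Tanaka (1992) shows that its location has a limiting density proportional to $f^2$. These authors also find limit laws for the smallest distance in some examples with $\int f^2=\infty$. Bayramoglu (2026) considers the closest pair as an estimate of the mode of a bounded density, where it is inconsistent. Almost sure bounds for the smallest spacing of a uniform sample are due to Devroye (1982).

Our question needs one adjustment. For any continuous distribution, $a_n$ can be made so small that eventually no window holds two observations, and then every observation lies in a modal interval. We therefore widen the window, when necessary, until it can hold $r$ observations, where $r\ge2$ is fixed. In the presence of an atom this eventually has no effect.

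In Section 2 we assume that the density is bounded away from the point $M$, in the sense of Condition A below, and we assume nothing about its behavior near $M$. We give necessary and sufficient conditions for every sequence to yield strong, or weak, consistency. In Section 3 we specialize to a pole of order $|x-M|^{-\alpha}$ and return to the unwidened estimate. There Wegman's speed $(n^{-1}\log\log n)^{1/2}$ can be replaced by a constant times $[(\log\log n)^\alpha/n]^{1/(1-\alpha)}$, which is much smaller than $1/n$. We identify the best constant for which all modal intervals converge with probability one.

**2. Strong consistency.** Throughout, $X_1,X_2,\dots$ are independent with continuous distribution function $F$ and law $\mu$. Write $[n]=\{1,\dots,n\}$. For a finite set $S$ of indices, let $X_S$ be the corresponding observations and $R(S)$ their range. For $k\ge2$ put

$$G_k(h)=P\{R([k])\le h\},\qquad g_k=G_k^{1/k},\qquad D_{n,k}=\min\{R(S):S\subset[n],\ |S|=k\},$$

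with $D_{n,k}=\infty$ if $n<k$. After discarding a null set, the observations are distinct and $D_{n,k}\to0$ for each $k$. Conditioning on the smallest observation gives

$$G_k(h)=k\,EW_h^{k-1},\qquad W_h=F(X_1+h)-F(X_1). \tag{2.1}$$

Thus $G_k$ is continuous, and on $[0,\infty)$ it vanishes only at $0$. If $I$ is an interval of length $h$ and $p_j=\mu((jh,jh+h])$, then

$$\mu(I)\le g_k(h),\qquad \sum_jp_j^k\le G_k(h)\le\sum_j(p_j+p_{j+1})^k\le2^k\sum_jp_j^k. \tag{2.2}$$

Fix $r\ge2$. Let $a_n\ge0$ tend to zero and put $h_n=\max(2a_n,D_{n,r})$, so that $h_n\to0$. Let $\mathcal M_n$ be the union of all modal intervals of length $h_n$ for $X_1,\dots,X_n$. Call such an interval *tight* if the range of its observations is smallest among them, and let $\mathcal T_n$ be the union of the tight intervals. When $r=2$ and $a_n=0$, both sets are the interval spanned by the closest pair.

We write $\mathcal M_n\to M$ if $\sup\{|x-M|:x\in\mathcal M_n\}\to0$. This is consistency under every way of breaking ties. We call $x$ a *limit point* of $\mathcal M_n$ if every neighborhood of $x$ meets $\mathcal M_n$ infinitely often. The same terms apply to other sequences of sets.

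CONDITION A. There is a density $f$ which, for each $\delta>0$, is bounded on $B_\delta=\{x:|x-M|>\delta\}$.

The first three results do not need this condition. The two lemmas express the fact that $m$ observations first fall within $h$ of each other at a sample size of order $1/g_m(h)$. For $m=2$ this is the familiar scale of the birthday problem with unequal probabilities (Camarri and Pitman (2000)). We need control of the dependence on $m$.

LEMMA 2.1. *Let $C_0=8e^4$. For $m\ge2$, $n\ge0$ and $h>0$,*

$$P(D_{n,m}\ge h)\le2\exp\{m-ng_m(h)/C_0\}.$$

PROOF. Write $g=g_m(h)$. Let $Q(t)$ be the probability that a Poisson process of intensity $t\mu$ has fewer than $m$ points in every cell $(jh,jh+h]$. Put $t_0=4e^4m/g$.

If $t_0p_j\ge4m$ for some $j$, the exponential Markov inequality gives $Q(t_0)\le\exp\{m-4m(1-e^{-1})\}\le e^{-m}$. Otherwise cell $j$ has exactly $m$ points with probability at least $e^{-4m}(t_0p_j/m)^m=(4p_j/g)^m$. By (2.2) these numbers add to at least $2^m$, so again $Q(t_0)\le\exp(-2^m)\le e^{-m}$.

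The function $Q$ is nonincreasing, and $Q(t+t')\le Q(t)Q(t')$ by superposition. Hence $Q(t)\le\exp(m-mt/t_0)$. Realize the process for $t=n/2$ as $X_1,\dots,X_N$, with $N$ an independent Poisson variable. Since $P(N\le n)\ge\frac12$, we have $P(D_{n,m}\ge h)\le2Q(n/2)$, which gives the result. ∎

LEMMA 2.2. *Let $2\le k\le m$, $J\subset[n]$ and $ng_m(b)\le\eta\le1$. Let $\mathcal B$ be a permutation invariant Borel set of $k$-tuples of range at most $b$, and let $Y$ count the $k$-sets $S\subset J$ with $X_S\in\mathcal B$. Call such a set isolated if no $m$-subset of $[n]$ other than $S$ has range at most $b$, and let $Y'$ count the isolated sets. Then*

$$\operatorname{Var}Y\le4^kEY,\qquad E(Y-Y')\le4\eta\,EY.$$

*The first inequality needs only that intervals of length $b$ have probability at most $1/n$.*

PROOF. Condition on $X_S$, with $X_S\in\mathcal B$. The points within $b$ of these observations form an interval $I$ of length at most $3b$, so $n\mu(I)\le3\eta$ by (2.2). A set that meets $S$ and has range at most $b$ has all its observations in $I$. The conditional mean number of counted sets meeting $S$ is therefore at most $\sum_{i\ge1}\binom ki(3\eta)^{k-i}\le4^k$. Since disjoint sets are independent, the variance bound follows.

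If $S$ is not isolated, then either a further observation lies in $I$, or an $m$-set disjoint from $S$ has range at most $b$. The conditional probabilities of these events are at most $3\eta$ and $n^mG_m(b)\le\eta$. ∎

Say that $S\subset[n]$ is *$m$-unbeaten at time $n$* if $R(S)\le D_{n,m}$. Call $S$ an *$m$-record* if this holds at some time, or equivalently at time $\max S$. If a modal interval contains exactly $k$ observations, their index set is $(k+1)$-unbeaten. If the interval is tight, the set is $k$-unbeaten.

THEOREM 2.1. *Let $F$ be any continuous distribution function, let $2\le k\le m$, and let $\mathcal B\subset\mathbb R^k$ be a permutation invariant Borel set. Let $Z$ be the number of $m$-records $S$ of size $k$ with $X_S\in\mathcal B$, and put*

$$\Lambda_{k,m}(\mathcal B)=E\big[g_m(R([k]))^{-k};\ X_{[k]}\in\mathcal B\big].$$

*Then*

$$EZ\le2e^m(2C_0)^k\Lambda_{k,m}(\mathcal B), \tag{2.3}$$

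*and if $\Lambda_{k,m}(\mathcal B)=\infty$, then $Z=\infty$ with probability one.*

PROOF. We count each record when it first appears, as Barndorff-Nielsen (1961) does for partial maxima. There are $\binom{n-1}{k-1}$ sets $S$ of size $k$ with $\max S=n$. If $S$ is a record, no $m$ of the other $n-k$ observations have range less than $R(S)$. Apply Lemma 2.1 conditionally on $X_S$. For $0<g\le1$,

$$\sum_{n\ge k}\binom{n-1}{k-1}e^{-(n-k)g/C_0}=(1-e^{-g/C_0})^{-k}\le(2C_0/g)^k,$$

and (2.3) follows.

Now suppose $\Lambda_{k,m}(\mathcal B)=\infty$. For $j\ge1$ let $b_j$ be the largest $h$ with $g_m(h)\le2^{-j}$. Let $\mathcal B_j$ consist of the tuples in $\mathcal B$ with range in $(b_{j+1},b_j]$, and put $\pi_j=P(X_{[k]}\in\mathcal B_j)$. Then $\sum2^{jk}\pi_j=\infty$. Choose $1=\eta_1\ge\eta_2\ge\cdots$, tending to zero so slowly that $\eta_{j+1}\ge\frac34\eta_j$ and

$$\sum_j(\eta_j2^j)^k\pi_j=\infty. \tag{2.4}$$

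Put $n_0=0$ and $n_j=\lfloor\eta_j2^j\rfloor$. Let $Y_j$ and $Y_j'$ be the counts of Lemma 2.2 for $n_j$, $b_j$, $\eta_j$, $\mathcal B_j$ and $J=\{n_{j-1}+1,\dots,n_j\}$.

Since $n_j-n_{j-1}\ge\frac13\eta_j2^j-1$, (2.4) shows that $e_i=\sum_{j\le i}EY_j\to\infty$. The $Y_j$ are independent, so Lemma 2.2 gives

$$\operatorname{Var}\sum_{j\le i}Y_j\le4^ke_i,\qquad E\sum_{j\le i}(Y_j-Y_j')\le4\sum_{j\le i}\eta_jEY_j=o(e_i).$$

Thus $e_i^{-1}\sum_{j\le i}Y_j'\to1$ in probability, and so

$$\sum_jY_j'=\infty\quad\text{with probability one.} \tag{2.5}$$

Every isolated set is an $m$-record, and the theorem is proved. ∎

Take $m=k$ and $\mathcal B=U^k$, where $U$ runs through the open intervals with rational endpoints. We find that, for every continuous $F$, the shortest intervals containing $k$ observations have a nonrandom set of limit points with probability one. It consists of the points $x$ such that $\Lambda_{k,k}(U^k)=\infty$ for every open $U$ containing $x$.

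A modal interval may hold any number of observations, so for the main theorem all sizes $k$ must be controlled together. The smallest size turns out to be the worst.

THEOREM 2.2. *Assume Condition A and let $r\ge2$.*

(i) *$\mathcal T_n\to M$ with probability one for every sequence $a_n\to0$ if and only if*

$$\int_0^1\frac{h^{r-2}}{G_r(h)}\,dh<\infty. \tag{2.6}$$

(ii) *$\mathcal M_n\to M$ with probability one for every sequence $a_n\to0$ if and only if*

$$\int_0^1\frac{h^{r-2}}{G_{r+1}(h)^{r/(r+1)}}\,dh<\infty. \tag{2.7}$$

*In either case, if the integral converges, one null set serves for all sequences, so that $a_n$ may depend on the data. If it diverges, there is a nonrandom positive sequence $a_n\downarrow0$ for which, with probability one, every point of the support of $F$ is a limit point.*

PROOF. Put $s=r$ in case (i) and $s=r+1$ in case (ii). For $k\ge r$ put $m=k+s-r$. By an *eligible* interval we mean a tight interval in case (i), and any modal interval of length $h_n$ in case (ii). The indices of its observations form an $m$-unbeaten set of some size $k\ge r$. Define

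$$u_k(h)=h\,g_m(h)^{-k/(k-1)},\qquad u=u_r.$$

In both cases the integral in question is $\int_0^1u(h)^{r-1}dh/h$.

We first show that

$$u_k(h)\le3u(h)\qquad(k\ge r,\ h>0). \tag{2.8}$$

By (2.1),

$$g_m(h)^{k/(k-1)}=m^{k/(m(k-1))}\,\|W_h\|_{m-1}^{\theta_k},$$

where $\theta_k=1$ in case (i) and $\theta_k=k^2/(k^2-1)$ in case (ii). The first factor lies between $1$ and $3$. The norm is at most one and is nondecreasing in $k$, while $\theta_k$ is nonincreasing. So the second factor is nondecreasing in $k$, and (2.8) follows.

Next, for a Borel set $B$ let $f_B=f1_B$. The measure $P\{R([k])\in dh,\ X_{[k]}\in B^k\}$ has density

$$k(k-1)\int f_B(x)f_B(x+h)\Big(\int_x^{x+h}f_B\Big)^{k-2}dx\ \le\ k(k-1)h^{k-2}\int_Bf^k, \tag{2.9}$$

the inequality being Hölder's. If $0<\int_Bf^k<\infty$, the ratio of the two sides tends to one as $h\to0$, because translation is continuous in $L^k$.

Suppose the integral converges. Since $u(h)/h$ is nonincreasing, $u\ge u(h)/2$ on $[h/2,h]$. Hence $\gamma(\varepsilon)=\sup_{h\le\varepsilon}u(h)$ tends to zero with $\varepsilon$. Fix $\delta>0$ and let $f\le K$ on $B_\delta$, so that $\int_{B_\delta}f^k\le K^{k-1}$. Consider the $m$-records of size $k$ which lie in $B_\delta$ and have range at most $\varepsilon\le1$. By (2.3), (2.9) and (2.8), their mean number is at most

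$$2e^{k+1}(2C_0)^kk^2K^{k-1}\int_0^\varepsilon u_k^{k-1}\frac{dh}h\ \le\ C^k\gamma(\varepsilon)^{k-r}\int_0^1u^{r-1}\frac{dh}h,$$

where $C$ depends only on $K$. Choose $\varepsilon$ with $C\gamma(\varepsilon)<1$ and sum over $k\ge r$. With probability one there are only finitely many such records, of all sizes together.

Each of these records has positive range, so for large $n$ none fits in an interval of length $h_n$. Therefore every eligible interval eventually meets $[M-\delta,M+\delta]$. The null set does not involve $\{a_n\}$. Taking $\delta=1,\frac12,\frac13,\dots$ proves sufficiency.

Suppose the integral diverges. Let $\mathcal U$ be the family of open intervals $U$ with rational endpoints such that $\mu(U)>0$ and $M\notin\bar U$. Every neighborhood of a point of the support contains a member of $\mathcal U$. For $U\in\mathcal U$, the asymptotic equality in (2.9) gives $\Lambda_{r,s}(U^r)=\infty$. In the proof of Theorem 2.1, with $k=r$, $m=s$ and $\mathcal B=U^r$, it also gives

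$$\pi_j\sim r\,(b_j^{r-1}-b_{j+1}^{r-1})\int_Uf^r.$$

So one sequence $\eta_j$ satisfies (2.4) for every $U\in\mathcal U$.

Put $2a_n=b_j$ for $n_{j-1}<n\le n_j$. If $S$ is counted in $Y_j'$, then at time $n=n_j$ we have $h_n=b_j$, and by isolation an interval of this length covering $X_S$ is eligible. By (2.5), with probability one every $U\in\mathcal U$ meets an eligible interval infinitely often. ∎

For $r=2$, (2.6) is the condition $\int_0^1dh/P(|X_1-X_2|\le h)<\infty$. An atom would keep the denominators in (2.6) and (2.7) away from zero, so Type III appears formally as the extreme case of both tests.

THEOREM 2.3. *Assume Condition A and let $r\ge2$.*

(i) *$\mathcal T_n\to M$ in probability for every sequence $a_n\to0$ if and only if $\int f^r=\infty$.*

(ii) *$\mathcal M_n\to M$ in probability for every sequence $a_n\to0$ if and only if $G_{r+1}(h)/h^{r-1/r}\to\infty$ as $h\to0$.*

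PROOF. We keep the notation of the last proof. Both conditions say that $u(h)\to0$. This is immediate in case (ii). In case (i), we have $G_r(h)/h^{r-1}\le r\int f^r$ by (2.9), while (2.1), Lebesgue's differentiation theorem and Fatou's lemma give $\liminf G_r(h)/h^{r-1}\ge r\int f^r$.

Suppose $u(h)\to0$ and write $\gamma=\gamma(\varepsilon)$. By (2.8), for $h\le\varepsilon$ we have $g_m(h)\ge y$, where $y=(h/3\gamma)^{(k-1)/k}$. Consider the $k$-sets which lie in $B_\delta$, have range at most $\varepsilon$ and are $m$-unbeaten at time $n$. By Lemma 2.1 and (2.9), their mean number is at most

$$\frac{n^k}{k!}\,2e^{2k+1}\,k\,(3\gamma K)^{k-1}\int_0^\infty e^{-ny/C_0}\,ky^{k-1}dy=2e^{2k+1}kC_0^k(3\gamma K)^{k-1}.$$

The sum of these bounds over $k\ge r$ does not depend on $n$ and tends to zero with $\varepsilon$. Since $P(h_n>\varepsilon)\to0$, consistency follows.

Conversely, suppose $t_i^{r-1}\ge c\,g_s(t_i)^r$ for some $c>0$ and some $t_i\downarrow0$. We may assume that $n_i=\lfloor1/(8g_s(t_i))\rfloor$ increases strictly. Put $2a_n=t_i$ for $n_{i-1}<n\le n_i$ and fix $U\in\mathcal U$. Apply Lemma 2.2 with $k=r$, $m=s$, $J=[n_i]$ and $\eta=\frac18$ to the tuples in $U^r$ of range at most $t_i$. By (2.9), $EY$ stays away from zero. So does

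$$P(Y'>0)\ge\frac{(EY')^2}{EY^2}\ge\frac{EY}{4(EY+4^r)}.$$

When $Y'>0$, an eligible interval meets $U$ at time $n_i$. ∎

The criteria are easily evaluated from (2.2). Suppose that Condition A holds, and that near $M$ the density is $O(|x-M|^{-\alpha})$ and is of this exact order on at least one side. Then, as $h\to0$,

$$G_k(h)\asymp\begin{cases}h^{k-1},&k\alpha<1,\\ h^{k-1}\log(1/h),&k\alpha=1,\\ h^{k(1-\alpha)},&k\alpha>1.\end{cases} \tag{2.10}$$

Hence each of (2.6) and (2.7) holds exactly when $r\alpha>1$.

On the boundary the criteria separate. Let $r=2$, and let $f(x)\asymp|x-M|^{-1/2}\big|\log|x-M|\big|^q$ near $M$. Then $G_2(h)\asymp h\int_h^{1/2}|\log x|^{2q}dx/x$ and $G_3(h)\asymp h^{3/2}|\log h|^{3q}$. Every sequence gives consistency in exactly the following cases.

| | in probability | with probability one |
|---|---|---|
| $\mathcal T_n$ | $q\ge-\frac12$ | $q>0$ |
| $\mathcal M_n$ | $q>0$ | $q>\frac12$ |

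**3. The critical speed.** We now drop the widening. Let $\mathcal C_n$ be the union of all modal intervals of length exactly $2a_n$, where $a_n>0$ is nonrandom. These are the intervals of Chernoff and Wegman.

CONDITION B. Condition A holds, and for some $0<\alpha<1$ the function $|x-M|^\alpha f(x)$ has finite right and left limits $c_+$ and $c_-$ at $M$, not both zero.

In the proofs we take $M=0$. Fix an integer $r>1/\alpha$. Condition B and (2.2) provide positive constants $c$ and $C$ such that, for all $m\ge2$, $k\ge r$ and $h,\delta\in(0,1]$,

$$g_m(h)\ge ch^{1-\alpha},\qquad\int_{B_\delta}f^k\le C^k\delta^{1-k\alpha}. \tag{3.1}$$

Call $r$ points of range at most one a *cluster*. Let $e^{-\psi(z,L)}$ be the probability that a Poisson process of rate $z$ has no cluster in a given interval of length $L$. Since $\psi$ is superadditive in $L$, we may define

$$\phi_r(z)=\lim_{L\to\infty}\frac{\psi(z,L)}L=\sup_L\frac{\psi(z,L)}L,\qquad \kappa_r=(c_+^{1/\alpha}+c_-^{1/\alpha})\int_0^\infty\phi_r(y^{-\alpha})\,dy.$$

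We shall use two facts about Poisson processes. The first is Harris's inequality: if each of the events $E_i$ is preserved when points are deleted, then $P(\bigcap E_i)\ge\prod P(E_i)$ (Last and Penrose (2017), Theorem 20.4). Its use for scanning windows follows Janson (1984). The second is that, in an interval where the mean number of points is $v$,

$$-\log P(\text{no cluster})\le\min(v,v^r). \tag{3.2}$$

Indeed, the interval is empty with probability $e^{-v}$, and it has $r$ or more points with probability at most $v^r/2$. Covering by overlapping intervals of length two now gives $0<\phi_r(z)\le\min\{z,(2z)^r\}$ for $z>0$. Hence $0<\kappa_r<\infty$.

THEOREM 3.1. *Assume Condition B, let $r>1/\alpha$, and put*

$$d_n=\Big[\frac1n\Big(\frac{\log\log n}{\kappa_r}\Big)^{\alpha}\Big]^{1/(1-\alpha)}.$$

*Then $\limsup D_{n,r}/d_n=1$ with probability one. If $\alpha>\frac12$, then*

$$\kappa_2=(c_+^{1/\alpha}+c_-^{1/\alpha})\,\frac{\alpha^{2-1/\alpha}\,\Gamma(2-1/\alpha)}{1-\alpha}. \tag{3.3}$$

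PROOF. Let $N(t)$ be an independent Poisson process of rate one and put $D(t)=D_{N(t),r}$. Suppose that $h=h(t)$ satisfies $\sigma=(th)^{1/\alpha}\to0$ and $\ell=\sigma/h\to\infty$ as $t\to\infty$. We claim that

$$-\log P\{D(t)>h\}\sim\kappa_r\ell. \tag{3.4}$$

The points $X_i/h$, $i\le N(t)$, form a Poisson process of intensity $\rho(\xi)=\sigma^\alpha f(h\xi)$. Let $e^{-\Psi(I)}$ be the probability that it has no cluster in $I$. The left side of (3.4) is $\Psi(\mathbb R)$. For an integer $L\ge1$ put $I_j=[jL,jL+L)$ and $I_j'=[jL,jL+L+1)$. Every cluster lies in some $I_j'$, so independence and Harris's inequality give

$$\sum_j\Psi(I_j)\le\Psi(\mathbb R)\le\sum_j\Psi(I_j').$$

With $j(y)=\lfloor\ell y/L\rfloor$ this reads

$$\frac1L\int\Psi(I_{j(y)})\,dy\le\frac{\Psi(\mathbb R)}\ell\le\frac1L\int\Psi(I'_{j(y)})\,dy. \tag{3.5}$$

Fix $y\ne0$. Uniformly on $I'_{j(y)}$, the intensity tends to $z(y)=c_\pm|y|^{-\alpha}$, the sign being that of $y$. The two integrands therefore tend to $\psi(z(y),L)$ and $\psi(z(y),L+1)$. Applying Fatou's lemma as $t\to\infty$, and again as $L\to\infty$, we get

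$$\liminf\Psi(\mathbb R)/\ell\ge\int\phi_r(z(y))\,dy=\kappa_r.$$

For the upper bound, split the right side of (3.5) into three parts. By bounded convergence, the part $\eta\le|y|\le1/\eta$ has a limit which is at most $(1+1/L)\kappa_r$. No point lies in more than two of the $I_j'$. So by (3.2), for large $t$ the part $|y|<\eta$ is at most

$$2\sigma^{\alpha-1}\int_{|x|\le2\eta\sigma}f=O(\eta^{1-\alpha}).$$

By (3.2), Hölder's inequality and (3.1), for large $t$ the part $|y|>1/\eta$ is at most

$$2(L+1)^{r-1}\sigma^{r\alpha-1}\int_{|x|>\sigma/(2\eta)}f^r=O\big((L+1)^{r-1}\eta^{r\alpha-1}\big).$$

Letting $t\to\infty$, then $\eta\to0$, and then $L\to\infty$ proves (3.4).

For $\lambda>0$ define $h_\lambda(t)$ by $th^{1-\alpha}=(\lambda\kappa_r^{-1}\log\log t)^\alpha$. Then (3.4) applies, and

$$P\{D(t)>h_\lambda(t)\}=(\log t)^{-\lambda+o(1)}.$$

If $\lambda>1$, these probabilities are summable along $t=\theta^j$ for every $\theta>1$. Since $D(t)$ is nonincreasing, letting $\lambda$ and $\theta$ decrease to one gives $\limsup D(t)/h_1(t)\le1$ with probability one.

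If $\lambda<1$, choose $\theta>1$ with $\theta\lambda<1$ and put $t_j=\exp(j^\theta)$. Let $E_j$ be the event that no $r$ of the observations arriving in $(t_{j-1},t_j]$ have range at most $h_\lambda(t_j)$. These events are independent and $P(E_j)\ge j^{-\theta\lambda+o(1)}$, so infinitely many occur with probability one.

It remains to account for the $r$-sets present at time $t_j$ which have range at most $h_\lambda(t_j)$ and include an observation that arrived by time $t_{j-1}$. By (2.10), their mean number is at most

$$t_{j-1}t_j^{r-1}G_r(h_\lambda(t_j))=O\big(e^{-(j-1)^{\theta-1}}(\log j)^{r\alpha}\big),$$

which is summable. Thus $D(t_j)>h_\lambda(t_j)$ infinitely often, and $\limsup D(t)/h_1(t)=1$. Since $N(t)/t\to1$ and $h_1(n)=d_n$, the first assertion follows.

For $r=2$, the absence of clusters describes the hard rod gas of Tonks (1936). We have

$$e^{zL-\psi(z,L)}=1+\sum_{i\ge1}z^i(L-i+1)_+^i/i!.$$

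The Laplace transform in $L$ at $p>0$ is $p^{-1}+\sum_{i\ge1}z^ie^{-p(i-1)}p^{-i-1}$, which is finite exactly when $pe^p>z$. Hence $\phi_2(z)=z-w$, where $we^w=z$. With $\beta=1/\alpha\in(1,2)$, Fubini's theorem gives

$$\int_0^\infty\phi_2(y^{-\alpha})\,dy=\int_0^\infty z^{-\beta}d\phi_2(z)=\int_0^\infty w^{-\beta}\big(e^{-(\beta-1)w}-e^{-\beta w}\big)dw+\int_0^\infty w^{1-\beta}e^{-(\beta-1)w}dw.$$

The last two integrals equal $\Gamma(2-\beta)\{\beta^{\beta-1}-(\beta-1)^{\beta-1}\}/(\beta-1)$ and $\Gamma(2-\beta)(\beta-1)^{\beta-2}$. Their sum is $\Gamma(2-\beta)\beta^{\beta-1}/(\beta-1)$, which gives (3.3). ∎

THEOREM 3.2. *Assume Condition B. Let $r$ be the least integer greater than $1/\alpha$, define $d_n$ as in Theorem 3.1, and let $a_n\to0$.*

(i) *If $\liminf 2a_n/d_n>1$, then $\mathcal C_n\to M$ with probability one.*

(ii) *If $\limsup 2a_n/d_n<1$ and $na_n^{1-\alpha}\to\infty$, then $\mathcal C_n\to M$ in probability, but with probability one every point of the support of $F$ is a limit point of $\mathcal C_n$.*

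PROOF. By (2.10) and Theorem 2.2, $\mathcal M_n\to M$ with probability one. Also $\mathcal C_n=\mathcal M_n$ whenever $D_{n,r}\le2a_n$. In case (i) this inequality holds eventually, by Theorem 3.1. In case (ii) its probability tends to one, by Lemma 2.1 and (3.1). It remains to show in case (ii) that each $U\in\mathcal U$ meets $\mathcal C_n$ infinitely often. Fix $U$, and choose $\delta$ with $U\subset B_\delta$.

Since $r\alpha>1$, there is a number $p$ with $r/(r-1)<p<1/(1-\alpha)$. Eventually $2a_n\le n^{-p}$. By (2.9), the probability that some $r$ of the first $2^{j+1}$ observations lie in $B_{\delta/2}$ and have range at most $2^{-jp}$ is $O(2^{j(r-p(r-1))})$, which is summable. So with probability one, for all large $n$, any $r$ of the first $n$ observations with range at most $2a_n$ lie in $[-\delta,\delta]$.

Let $\mathcal G$ be the $\sigma$-field which records the indices and values of all observations in $[-\delta,\delta]$. Let $\mathcal N$ be the set of $n$ for which no $r$ of $X_1,\dots,X_n$ lie in $[-\delta,\delta]$ with range at most $2a_n$. This set is $\mathcal G$-measurable, and it is infinite with probability one by Theorem 3.1. By the last paragraph, for large $n\in\mathcal N$ no interval of length $2a_n$ holds more than $k=r-1$ observations.

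Let $Y_n$ count the $k$-subsets of $[n]$ whose observations lie in $U$ and have range at most $2a_n$. Given $\mathcal G$, the observations in $B_\delta$ are independent with the bounded density $f1_{B_\delta}/\mu(B_\delta)$. Their number up to time $n$ is asymptotic to $n\mu(B_\delta)$.

We claim that $P(Y_n>0\mid\mathcal G)\to1$ with probability one. This is clear if $k=1$. If $k\ge2$, then by (2.9) the conditional mean of $Y_n$ is of order

$$n^ka_n^{k-1}=(na_n^{1-\alpha})^k\,a_n^{k\alpha-1},$$

which tends to infinity because $k\alpha\le1$. Since $na_n\to0$, the variance bound of Lemma 2.2 applies conditionally, and Chebyshev's inequality proves the claim.

Hence, conditionally on $\mathcal G$, we have $Y_n>0$ for infinitely many $n\in\mathcal N$ with probability one. At every large such $n$, an interval of length $2a_n$ covering one of the counted sets is modal and meets $U$. ∎

The failure in (ii) concerns the set of all modal intervals, and we do not assert it for every rule of breaking ties. We do not decide the boundary case $2a_n/d_n\to1$, and we have no closed form for $\kappa_r$ when $r\ge3$.

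The count of records also shows that, once the window is allowed to widen, narrow windows cost nothing in rate.

THEOREM 3.3. *Assume Condition B and let $r>1/\alpha$. For every nonrandom sequence $a_n\ge0$ tending to zero,*

$$\sup\{|x-M|:x\in\mathcal M_n\}=O_P\big(a_n+n^{-1/(1-\alpha)}\big).$$

PROOF. Fix $H\ge1$, put $\varepsilon=2a_n+Hn^{-1/(1-\alpha)}$, and let $n$ be so large that $H\varepsilon\le1$. By Lemma 2.1 and (3.1),

$$P(h_n>\varepsilon)\le2\exp(r-cH^{1-\alpha}/C_0).$$

Consider the $(k+1)$-records of size $k\ge r$ which lie in $B_{H\varepsilon}$ and have range at most $\varepsilon$. By (2.3), (2.9) and (3.1), their mean number is at most

$$C_1^k(H\varepsilon)^{1-k\alpha}\int_0^\varepsilon h^{k\alpha-2}dh\le C_2^kH^{1-k\alpha},$$

where $C_1$ and $C_2$ depend only on $f$ and $r$. For large $H$ the sum over $k\ge r$ is $O(H^{1-r\alpha})$. If there is no such record and $h_n\le\varepsilon$, then $\mathcal M_n$ lies within $(H+1)\varepsilon$ of $M$. Both exceptional probabilities are small when $H$ is large. ∎

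The rate $n^{-1/(1-\alpha)}$, attained at $a_n=0$, is the parametric rate for locating such a pole (Ibragimov and Has'minskii (1981)). It cannot be improved when $f$ is unimodal, since $f$ and its translate by $t$ are then $O(|t|^{1-\alpha})$ apart in total variation.

Wegman's application was to find the resting level of a blood flow curve. As a simple model of a curve near rest, let $X=T^p$, with $T$ uniform on $(0,1)$ and $p>1$, so that $\alpha=1-1/p$. With $r=2$, every sequence gives strong consistency exactly when $p>2$, that is, when the curve is flatter than a parabola. For the parabola itself, the closest pair converges to zero in probability, yet with probability one it returns infinitely often to every subinterval of $[0,1]$. For $p=3$, formula (3.3) gives $\kappa_2=\sqrt{2\pi}/3$, and the critical width of the unwidened estimate is

$$d_n=\frac{9}{2\pi}\,\frac{(\log\log n)^2}{n^3}.$$
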